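\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\tr}{tr}

\title{Maximum agreement with given marginals:\\ formulas for two and three clusterings, and none for four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The largest agreement that two clusterings with given cluster sizes can reach is the natural normalizing constant for the Rand index. It is shown that, for any numbers of clusters, this maximum is given by a linear program over pairs of superadditive functions, up to an error $O(M^2\sqrt{\log M})$ that depends only on the largest cluster size $M$. A table within this error is found in polynomial time, whereas an error of $M^{2-\delta}$ is NP-hard to achieve. In particular, the large-sample limit of the maximum is determined exactly. For a weighted sum of the pairwise agreements of three clusterings, that limit is again the value of a linear program. For four clusterings, no algorithm can approximate it.
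\end{abstract}

\section{Introduction}

The Rand, Jaccard and Fowlkes--Mallows indices compare two clusterings by counting pairs of objects. Once the cluster sizes (the marginals of the contingency table) are fixed, all of them are increasing functions of the sum $Q$ of the squared entries of the table \citep{M92,BS08}. The correction for chance of \cite{HA85} then turns the Rand index into
\begin{equation}\label{eq:index}
\frac{Q-E[Q]}{Q_{\max}-E[Q]}.
\end{equation}
The usual adjusted Rand index takes for $Q_{\max}$ a simple bound, which is attained only if both clusterings have the same cluster sizes. Hubert and Arabie considered using the true maximum $Q^*$ given the marginals, and left its determination open.

Exact numerical procedures and heuristics were developed by \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. \cite{C20} gave the solution for $2\times2$ tables in closed form and asked for an explicit solution for clusterings of arbitrary size. Since the problem is strongly NP-hard \citep{KSS15}, a formula that is easy to evaluate cannot be expected to be exact, and the question becomes how small its error can be. The best guarantees so far come from approximation schemes. Following the work of \cite{Co25} on entropy couplings, \cite{W26} approximates $Q^*$ with relative error $\varepsilon$ in time $2^{\tilde O(\varepsilon^{-2})}$ times a polynomial. \cite{LWTW26} do the same, with exponent $\tilde O(\varepsilon^{-4})$, for the difference between the usual bound and $Q^*$.

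Here a minimax formula is given for tables of arbitrary size. Up to a factor $\sqrt{\log M}$, its error is of the order of the number of pairs in the largest cluster, however many clusters there are. For $k$ clusters of comparable sizes this is a relative error $O(\sqrt{\log k}/k)$, obtained in polynomial time. At that accuracy the time bounds of the above schemes are exponential in $k$. (The schemes remain preferable when a few clusters dominate.) The formula becomes exact in the limit where the sample grows and the distributions of cluster sizes stay fixed.

The same normalization problem appears when several raters or algorithms classify the same objects and their pairwise indices are averaged. We determine for how many clusterings a large-sample formula exists. There is one for three clusterings. There is none for four, because the limit cannot be approximated by any algorithm, whatever its running time. This last result rests on the undecidability theorem of \cite{BCV25}, which was proved in order to refute the Aldous--Lyons conjecture.

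Section \ref{sec:2} states and solves the problem for two clusterings. Sections \ref{sec:3} and \ref{sec:4} treat three and four clusterings. Section \ref{sec:5} contains examples, and Section \ref{sec:6} lists what remains open.

\section{Problem statement and solution for two clusterings}\label{sec:2}

Let $\mathscr C=\{C_1,\dots,C_r\}$ and $\mathscr D=\{D_1,\dots,D_s\}$ be clusterings of $n$ objects. Write $n_{ij}=|C_i\cap D_j|$ for their contingency table, and $a_i=|C_i|$, $b_j=|D_j|$ for its marginals. Then
$$Q=Q(\mathscr C,\mathscr D)=\sum_{i,j}n_{ij}^2$$
counts the ordered pairs of objects, not necessarily distinct, that are together in both clusterings. Let $Q^*$ be the maximum of $Q$ given the marginals, let $M$ be the largest marginal, and put $\kappa=\min\{M,r+s\}$. Logarithms are natural.

A real function $f$ on $\{1,\dots,M\}$ is superadditive if $f(x+y)\geq f(x)+f(y)$ whenever $x+y\leq M$. Define
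\begin{equation}\label{eq:U}
U=\min\Big\{\sum_{i=1}^rf(a_i)+\sum_{j=1}^sg(b_j)\ \colon\ f,g\text{ superadditive},\ f(x)+g(x)\geq x^2\text{ for all }x\Big\}.
\end{equation}
This is a linear program with $2M$ variables, whose constraints depend only on $M$. The choice $f(x)=g(x)=x^2/2$ gives the bound used in the adjusted Rand index.

\begin{theorem}\label{thm:two}
\begin{itemize}
\item[a)] For all marginals,
$$U-3M^2\sqrt{\log(11\kappa)}\ \leq\ Q^*\ \leq\ U.$$
A table whose value $Q$ is at least the left-hand side can be found deterministically in time polynomial in $n$.
\item[b)] There are marginals with arbitrarily large $M$ for which $U-Q^*=M^2/90$. Unless $\mathrm P=\mathrm{NP}$, for no fixed $\delta>0$ can $Q^*$ be approximated within $M^{2-\delta}$ in time polynomial in $n$.
\end{itemize}
\end{theorem}

The dual of (\ref{eq:U}) is a configuration program in the sense of \cite{GG61}. Programs of this kind also appear in the schemes cited above. Rounding them with a small additive loss is an idea from bin packing \citep{KK82,HR17}, and the choice of direction in Step 3 follows \cite{L19}.

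\begin{proof}
For any table and any feasible $f,g$,
$$Q\leq\sum_{i,j}\{f(n_{ij})+g(n_{ij})\}\leq\sum_if(a_i)+\sum_jg(b_j).$$
Hence $Q^*\leq U$. The lower bound takes four steps.

\emph{Step 1: random splittings.} A splitting of a cluster is a representation of its size as a sum of positive integers, called parts. Let $p$ range over the pairs formed by one of the $r+s$ clusters and one of its splittings. Consider weights $y_p\geq0$ that add up to 1 for each cluster. Require that, for every $x$, the expected number of parts equal to $x$ be the same for $\mathscr C$ and for $\mathscr D$, and maximize the common expected sum of the squared parts.

The argument above shows that this maximum is at most $U$. By linear programming duality, there are multipliers $h(x)$ for which it equals $\sum_if(a_i)+\sum_jg(b_j)$, where
$$f(x)=\max\sum_kh(x_k),\qquad g(x)=\max\sum_k\{x_k^2-h(x_k)\},$$
both maxima being over the splittings $x=\sum_kx_k$. These functions are feasible in (\ref{eq:U}), so the maximum equals $U$.

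A splitting of a cluster of size $a$ is an increasing path from $0$ to $a$, so a random splitting can be described by a unit flow on at most $M^2$ arcs. Solving the program in terms of flows and decomposing them into paths gives, in polynomial time, an optimal $y$ with at most $(r+s)M^2$ nonzero coordinates.

\emph{Step 2: from splittings to a table.} Let $F_p(x)$ be the number of parts of $p$ that are at least $x$. Put $G_p(x)=(2x-1)F_p(x)$ for $x\geq1$ and $G_p(0)=0$, so that $\sum_xG_p(x)$ is the sum of the squared parts. We have $0\leq G_p\leq2M$, and $G_p(x)=0$ for $x>M$. Also $G_p(x)-G_p(x-1)\leq2F_p(x)$ and $\sum_xF_p(x)\leq M$, so the total variation of $G_p$ is at most $4M$.

Put $v_p=G_p$ for the clusters of $\mathscr C$ and $v_p=-G_p$ for those of $\mathscr D$, and define
$$S(y)=\frac12\sum_py_p\sum_xG_p(x),\qquad Z(y)=\sum_py_pv_p\in\mathbb R^M.$$
The weights of Step 1 have $S(y)=U$ and $Z(y)=0$.

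Suppose now that $y$ selects one splitting for each cluster, with $Z(y)$ arbitrary. List the parts from $\mathscr C$ as $\alpha_1\geq\alpha_2\geq\cdots$ and those from $\mathscr D$ as $\beta_1\geq\beta_2\geq\cdots$. For each index $k$ present in both lists, add $\min\{\alpha_k,\beta_k\}$ to the cell in the row of $\alpha_k$ and the column of $\beta_k$. No marginal is exceeded, so the result can be completed to a table. The number of $k$ with $\min\{\alpha_k,\beta_k\}\geq x$ is the smaller of the corresponding numbers for the two lists. Therefore, for any $\lambda>0$,
\begin{equation}\label{eq:table}
Q\geq\sum_k\min\{\alpha_k,\beta_k\}^2=S(y)-\frac12\sum_{x=1}^M|Z(y)(x)|\geq S(y)-\lambda\|Z(y)\|^2-\frac M{16\lambda},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\emph{Step 3: a direction that changes $Z$ little.} Let $y$ be any weights with $N>0$ coordinates strictly between 0 and 1, and put $\ell=\lceil4M/N\rceil$. Let $V$ be the space of vectors $d$ that are supported on those coordinates, add up to zero for each cluster, and satisfy $Z(d)(x)=0$ at the multiples $x$ of $\ell$. At most $N/2$ clusters are involved, so $\dim V\geq N-N/2-M/\ell\geq N/4$.

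Put $u_p(x)=v_p(x)-v_p(\ell\lceil x/\ell\rceil)$. Then $Z(d)=\sum_pd_pu_p$ for $d\in V$. On each interval $\{k\ell+1,\dots,(k+1)\ell\}$, the function $u_p$ has at most $\ell-1$ nonzero values, all bounded by the oscillation of $G_p$ there. These oscillations are at most $2M$ and add up to at most $4M$. Hence
$$\|u_p\|^2\leq8M^2(\ell-1)\leq32M^3/N.$$
By Bessel's inequality, the sum of $\|Z(d)\|^2/\|d\|^2$ over an orthogonal basis of $V$ is at most the sum of these $N$ squared norms. So some basis vector $d$ satisfies
\begin{equation}\label{eq:dir}
\|Z(d)\|^2\leq\frac{128M^3}N\|d\|^2.
\end{equation}
If $N\geq4M$, then $\ell=1$ and $Z(d)=0$.

\emph{Step 4: rounding.} Put $\varphi(y)=\sum_py_p(1-y_p)$ and
$$\Psi(y)=128M^3\sum_{\nu=1}^\infty\frac{\min\{\varphi(y),\nu/4,\kappa\}}{\nu(\nu+1)}.$$
Each term is concave in $y$, and $0\leq\Psi\leq32M^3\sum_{\nu=1}^{4\kappa}1/\nu\leq32M^3\log(11\kappa)$.

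The line $y+\theta d$ meets the unit cube in a segment. Let $y'$ be a random endpoint of this segment with $E[y']=y$, and put $\sigma=E\|y'-y\|^2$. Then $E[S(y')]=S(y)$ and $E[\varphi(y')]=\varphi(y)-\sigma$, and no term of $\Psi$ increases in mean. If $N\geq4M$, then $Z$ does not change. If $N<4M$, then (\ref{eq:dir}) shows that $\|Z\|^2$ increases in mean by at most $128M^3\sigma/N$. In this case $\varphi(y)\leq\min\{N/4,r+s\}\leq\kappa$, so every numerator in $\Psi$ with $\nu\geq N$ decreases in mean by at least $\sigma$. Thus $\Psi$ decreases in mean by at least $128M^3\sigma/N$.

In both cases, $S-\lambda(\|Z\|^2+\Psi)$ is at least as large at one of the two endpoints as it is at $y$. Move to that endpoint, which has fewer fractional coordinates, and repeat. Starting from the weights of Step 1, we reach integer weights, and (\ref{eq:table}) gives a table with
$$Q\geq U-32\lambda M^3\log(11\kappa)-\frac M{16\lambda}.$$
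For the best $\lambda$ the loss is $\sqrt8\,M^2\sqrt{\log(11\kappa)}$, and a rational $\lambda$ within ten per cent of it gives the constant 3. The number of moves is polynomial. Each direction is found by rational linear algebra from the set of fractional coordinates alone, and the step lengths solve a triangular system formed from these directions. So all numbers have polynomial size, which proves a).

For b), note that $Q$ is convex and that transportation polytopes with integer marginals have integer vertices. Multiplying all marginals by an integer $t$ therefore multiplies $Q^*$ by $t^2$.

Take rows $(30,30)$ and columns $(15,10,10,6,6,6,6,1)$. Split each row into equal parts of size 15, 10, 6 or 1, with probabilities $1/4$, $1/3$, $2/5$ and $1/60$, and leave the columns whole. This is feasible in Step 1, so $U=\sum_jb_j^2=570$, and likewise $U=570t^2$ after scaling. No set of columns adds up to 30, so every table divides a column of size at least 6, at a cost of at least $2\cdot1\cdot5$. A first row $15+10+5$ attains $Q^*=560$. After scaling, $U-Q^*=10t^2=M^2/90$.

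Finally, as in \cite{KSS15}, take an instance of the strongly NP-complete 3-partition problem \citep{GJ79}, with the bins of capacity $B>1$ as rows and the items as columns. If it is solvable then $Q^*=\sum_jb_j^2$, and otherwise $Q^*\leq\sum_jb_j^2-2$. Scaling by $t=B^{\lceil2/\delta\rceil}$ keeps $n$ polynomial and widens the gap to $2t^2$, while $M^{2-\delta}=(tB)^{2-\delta}<t^2$.
\end{proof}

\section{Problem statement and solution for three clusterings}\label{sec:3}

Suppose that we are given $m$ lists of cluster sizes, each adding up to $n$, and rational weights $w_{ij}\geq0$. Let $M$ again be the largest size. The total agreement of clusterings $\mathscr C_1,\dots,\mathscr C_m$ is
$$T=\sum_{i<j}w_{ij}\,Q(\mathscr C_i,\mathscr C_j).$$
Given the marginals, maximizing $T$ is the same as maximizing the weighted average of the pairwise Rand indices.

Let $T^*(t)$ be the maximum of $T$ over clusterings of $tn$ objects, when every size in every list is repeated $t$ times. Disjoint unions show that $T^*$ is superadditive, and it grows at most linearly. Hence the \emph{large-sample maximum}
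$$\tau=\lim_{t\to\infty}T^*(t)/t=\sup_tT^*(t)/t$$
exists. As a function of the weights, it determines which levels of pairwise agreement can be reached simultaneously in large samples. Repeating the sizes multiplies $U$ by $t$ and leaves $M$ unchanged, so Theorem \ref{thm:two} gives $\tau=w_{12}U$ for $m=2$.

For $m=3$ the formula needs some notation, which describes an object by the edges attached to it in a family of spanning trees. Throughout, $S$ denotes a nonempty subset of $\{1,2,3\}$.

A \emph{half-edge} $h$ consists of a nonempty label $\Lambda(h)\subseteq\{1,2,3\}$ and of positive integers $y_S(h),z_S(h)$ for each $S\subseteq\Lambda(h)$. Its reverse $\bar h$ is obtained by interchanging $y$ and $z$. For a finite multiset $\theta$ of half-edges, put
$$N_S(\theta)=1+\sum_{h\in\theta\colon S\subseteq\Lambda(h)}z_S(h).$$
Call $\theta$ a \emph{profile} if, for all $S$, we have $N_S(\theta)\leq M$ and $y_S(h)+z_S(h)=N_S(\theta)$ for every $h$ in this sum. There are finitely many profiles. Write $\theta(h)$ for the multiplicity of $h$ in $\theta$, and $k_i(x)$ for the number of times that size $x$ appears in the $i$th list.

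\begin{theorem}\label{thm:three}
For $m=3$, the large-sample maximum $\tau$ is the maximum of $\sum_\theta\xi_\theta\sum_{i<j}w_{ij}N_{\{i,j\}}(\theta)$ over the numbers $\xi_\theta\geq0$, indexed by profiles, that satisfy
$$\sum_{\theta\colon N_{\{i\}}(\theta)=x}\xi_\theta=x\,k_i(x)\quad\text{for all }i,x,\qquad\sum_\theta\xi_\theta\,\theta(h)=\sum_\theta\xi_\theta\,\theta(\bar h)\quad\text{for all }h.$$
In particular, $\tau$ is rational and computable. Moreover, $\tau=T^*(t)/t$ for some $t$.
\end{theorem}

\begin{proof}
Fix $t$. Among the clusterings that maximize $T$, choose ones that maximize the unweighted sum of the three agreements. The \emph{link} of a cluster $A\in\mathscr C_1$ is the bipartite graph with an edge between $B\in\mathscr C_2$ and $C\in\mathscr C_3$ whenever $A\cap B\cap C\neq\emptyset$. Links of the other clusters are defined symmetrically.

Every link is a forest. Indeed, along a cycle in the link of $A$ we could alternately add and subtract 1 from the counts $|A\cap B\cap C|$, in either of two ways. This preserves the tables of $(\mathscr C_1,\mathscr C_2)$ and $(\mathscr C_1,\mathscr C_3)$, and changes that of $(\mathscr C_2,\mathscr C_3)$ by plus or minus a nonzero matrix. By strict convexity, one of the two ways increases $Q(\mathscr C_2,\mathscr C_3)$, a contradiction.

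We now build a graph on the objects. Call the nonempty sets $A\cap B\cap C$ atoms, and span each atom by a tree with edges labelled $\{1,2,3\}$. In each cell of the table of $(\mathscr C_i,\mathscr C_j)$, extend the trees of its atoms to a spanning tree, using edges labelled $\{i,j\}$.

Consider a component of the link of a cluster of $\mathscr C_i$, with $k\geq1$ edges and $k+1$ vertices. Its edges are atoms and its vertices are cells, and a vertex of degree $d$ has received $d-1$ new edges. So its $k$ atoms are connected by $2k-(k+1)=k-1$ new edges. It follows that the edges whose label contains $i$ form a forest. Extend this forest to a spanning tree of each cluster of $\mathscr C_i$, using edges labelled $\{i\}$.

Call an edge an $S$-edge if its label contains $S$. For each $S$, the $S$-edges form a forest whose trees span the cells of the cross-classification by the $\mathscr C_i$ with $i\in S$. At each end of an $S$-edge, record the numbers $y_S$ and $z_S$ of objects of its tree on the near and the far side. Every object now has a profile, and $N_S$ is the size of its cell. Let $t\xi_\theta$ be the number of objects with profile $\theta$. Then $\xi$ is feasible and has value $T^*(t)/t$. So $\tau$ is at most the value of the program.

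For the converse we glue half-edges, as in \cite{Le82} and \cite{E10}. Take a rational optimal $\xi$, and $t$ such that all $t\xi_\theta$ are integers. Form two sets of objects, each with $t\xi_\theta$ objects of profile $\theta$. For every $h$, match the copies of $h$ in the first set with the copies of $\bar h$ in the second, and let each matched pair be an edge.

Suppose that an $S$-edge leaves an object through $h$. Then $z_S(h)=y_S(\bar h)$, and this equals 1 plus the sum of $z_S$ over the other $S$-edges leaving its far end. So $z_S$ strictly decreases along any walk of $S$-edges that never immediately retraces an edge. Hence the $S$-edges form a forest. By induction, $z_S(h)$ is the number of objects on the far side of $h$, so an object of profile $\theta$ lies in a tree of size $N_S(\theta)$.

The trees for $S=\{i\}$ thus form a clustering with the sizes of the $i$th list repeated $2t$ times. Each tree for $S=\{i,j\}$ lies inside one cell of the corresponding table. Therefore $T^*(2t)/(2t)$ is at least the value of the program.
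\end{proof}

\section{No solution for four clusterings}\label{sec:4}

\begin{theorem}\label{thm:four}
Fix an integer $R\geq3^{112}$. In each of the following cases, no algorithm can take the lists of cluster sizes and a rational $\varepsilon>0$ and return a number within $\varepsilon$ of $\tau$:
\begin{itemize}
\item[a)] $m=4$, with $w_{12}=w_{13}=w_{14}=R$ and $w_{23}=w_{24}=w_{34}=1$;
\item[b)] $m=R+3$, with all weights equal to $1$.
\end{itemize}
\end{theorem}

In the proof, the first clustering supplies blocks that can be told apart by their sizes. The other three assemble these blocks into the vertices, edges and faces of a complex, and they agree best when certain equations between permutations hold. Lemma \ref{lem:perm} provides the equations, and Lemma \ref{lem:blocks} shows that breaking the blocks does not pay.

The result that we use from \cite{BCV25} is the following. A \emph{game} has finitely many questions $i$, answer sets $\{0,1\}^{\ell_i}$, rational probabilities $\mu(i,j)$ on the pairs of questions, and a rule $D(i,j,\alpha,\beta)\in\{0,1\}$. A \emph{strategy} assigns to each question $i$ commuting unitary matrices $\sigma_{i1},\dots,\sigma_{i\ell_i}$ with square $I$, of one finite order common to all questions. Its value is
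$$\sum_{i,j,\alpha,\beta}\mu(i,j)D(i,j,\alpha,\beta)\tr(P^i_\alpha P^j_\beta),\qquad P^i_\alpha=\prod_k\frac{I+(-1)^{\alpha_k}\sigma_{ik}}2,$$
where $\tr$ is the trace divided by the order. By their Theorem 1.1 (stated formally as Theorem 2.31), from any Turing machine one can compute a game with two properties.
\begin{itemize}
\item If the machine halts, some strategy of value 1 consists of signed permutation matrices, and its matrices for $i$ and $j$ commute whenever $\mu(i,j)>0$.
\item If it does not halt, every strategy has value at most $1/2$.
\end{itemize}

Let $\pi=(\pi_1,\pi_2,\pi_3)$ be permutations of a finite set. For a word $\omega$ in three letters and their inverses, let $\fix\omega(\pi)$ be the proportion of points fixed by the permutation $\omega(\pi)$. For a finite list $W$ of words, let $X_W\subseteq[0,1]^W$ be the closure of the set of all vectors $(\fix\omega(\pi))_{\omega\in W}$.

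\begin{lemma}\label{lem:perm}
From a Turing machine one can compute a list $W$ and a rational polytope $P\subseteq[0,1]^W$ with the following properties. If the machine halts, there is a $\pi$ whose vector lies in $P$ and such that $\omega(\pi)^2$ is the identity for all $\omega\in W$. Otherwise, $X_W\cap P=\emptyset$.
\end{lemma}

The passage from games to permutations is due to \cite{BCLV24}. We need a version with a fixed number of permutations, and obtain it by the embedding device of \cite{NN59}.

\begin{proof}
Expanding the products writes the value of a strategy as $\sum_k\gamma_k\tr(\omega_k)$. Here the $\gamma_k$ are rational, and each $\omega_k$ is a product of generators of two questions with $\mu(i,j)>0$. Add a generator $J$. Take as relators the words expressing that every generator has square 1, that the generators of each question commute, and that $J$ commutes with all of them.

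If permutations satisfy these relations and $J$ is not the identity, their action on the functions $f$ with $f\circ J=-f$ is a strategy. The projection onto these functions is $(I-J)/2$, so the value of this strategy is
\begin{equation}\label{eq:value}
\frac{\sum_k\gamma_k\{\fix(\omega_k)-\fix(J\omega_k)\}}{1-\fix(J)}.
\end{equation}
Every strategy of signed permutation matrices arises in this way: let the matrices permute the basis vectors and their negatives, and take $J=-I$.

Rename the generators, including $J$, as $\sigma_0,\dots,\sigma_{q-1}$. Substitute the word $(\pi_3\pi_1^{-2i}\pi_2\pi_1^{2i})^2$ for $\sigma_i$ in the relators, in $J$, and in all $\omega_k$ and $J\omega_k$. This gives $W$. Let $P$ consist of the $p\in[0,1]^W$ with
$$p_\rho=1\text{ for each relator }\rho,\qquad p_J=1-1/q,\qquad\sum_k\gamma_k(p_{\omega_k}-p_{J\omega_k})=1/q.$$

Suppose that the machine halts, and let the strategy of value 1 act on a set $\Omega$ as above. Take $2q$ copies of $\Omega$, numbered $0,\dots,2q-1$. Let $\pi_1$ shift each copy cyclically to the next. Let $\pi_2$ act as $\sigma_i$ on copy $2i$ and trivially on the odd copies. Let $\pi_3$ interchange copies 0 and 1. The word substituted for $\sigma_i$ then acts as $\sigma_i$ on copies 0 and 1, and trivially elsewhere. So the vector of $\pi$ lies in $P$. Each word of $W$ acts as a product of commuting permutations with square 1, and so has square 1.

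Suppose next that the vectors of a sequence of triples converge to a point of $P$. The resulting permutations $\sigma_i$ satisfy the relations outside a proportion $o(1)$ of the points. We make the relations exact, as in \cite{GR09}. First redefine $J$ as the identity on the $J$-invariant set where $J^2x\neq x$. For a given question, let $H$ be the finite abelian group presented by its generators, $J$, and their relators. Choose a word $\hat h$ for each $h\in H$, with the empty word for the identity. All but a proportion $o(1)$ of the points $x$ satisfy $\sigma\hat hx=\widehat{\sigma h}\,x$ for all generators $\sigma$ of $H$ and all $h$, because these are finitely many consequences of the relations. For such $x$, the set $\{\hat hx\colon h\in H\}$ is invariant under the generators of $H$, and their relations hold on it. Outside the union of these sets, redefine the generators of the question as the identity, leaving $J$ unchanged.

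After doing this for every question, all relations hold, and each permutation has changed on a proportion $o(1)$ of the points. So the values (\ref{eq:value}) tend to 1, and the machine must halt.
\end{proof}

Now let $\mathscr B$ be a clustering whose cluster sizes are powers of 3. Call its clusters of size $3^u$ the \emph{blocks of type $u$}. A \emph{pattern} is a nonempty set of types contained in an interval of $L$ consecutive integers. Its size is the sum of $3^u$ over its types, and the size determines the pattern.

Say that a clustering $\mathscr D$ \emph{fits} $\mathscr B$ if each of its clusters has the size of a pattern, and if for each $u$ the number of clusters whose pattern contains $u$ equals the number of blocks of type $u$. This depends only on the marginals. Say that $\mathscr D$ is \emph{regular} if, moreover, each cluster is the union of one block of each type in its pattern.

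\begin{lemma}\label{lem:blocks}
Let $\mathscr D$ fit $\mathscr B$, and put $\eta=Q(\mathscr B,\mathscr B)-Q(\mathscr B,\mathscr D)$. There is a regular $\mathscr D'$, with the cluster sizes of $\mathscr D$, that disagrees with $\mathscr D$ on at most $16\cdot3^L\eta$ ordered pairs of objects.
\end{lemma}

\begin{proof}
Write $\eta=\sum_u\eta_u$, where $\eta_u$ is the sum of $|B\cap D|\,|B\setminus D|$ over the blocks $B$ of type $u$ and all $D\in\mathscr D$. Let $x_{Du}$ be the number of objects of $D$ in blocks of type $u$. Let $p_{Du}$ be $3^u$ if $u$ is in the pattern of $D$, and 0 otherwise. Put $X_{Du}=\sum_{v\geq u}x_{Dv}$ and $P_{Du}=\sum_{v\geq u}p_{Dv}$.

The number $P_{Du}$ is a multiple of $3^u$, and $X_{Du}-P_{Du}\leq|D|-P_{Du}<3^u/2$. So if $X_{Du}-P_{Du}$ is positive, it is the distance from $X_{Du}$ to the nearest multiple of $3^u$. Rounding each $|B\cap D|$ to $0$ or $|B|$ yields such a multiple, whence
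$$(X_{Du}-P_{Du})_+\leq\sum_B\min\{|B\cap D|,|B\setminus D|\}\leq\sum_B\frac{2|B\cap D|\,|B\setminus D|}{|B|},$$
the sums being over the blocks of type at least $u$. Since $\sum_D(X_{Du}-P_{Du})=0$, we get $\sum_D|X_{Du}-P_{Du}|\leq4\sum_{v\geq u}3^{-v}\eta_v$. Therefore $\Delta_u=\sum_D|x_{Du}-p_{Du}|$ satisfies
$$\Delta_u\leq8\sum_{v\geq u}3^{-v}\eta_v,\qquad\sum_u3^u\Delta_u\leq12\eta.$$

Assign each block to a cluster that contains the most of it. Since $|B|(|B|-\max_D|B\cap D|)\leq\sum_D|B\cap D|\,|B\setminus D|$, at most $3^{-u}\eta_u$ objects of type $u$ lie outside their assigned cluster. The blocks of type $u$ assigned in excess of the patterns thus have total size at most $3^{-u}\eta_u+\Delta_u/2$. Reassign them to the clusters that lack a block of type $u$. The number $m_u$ of objects of type $u$ outside their assigned cluster is now at most $2\cdot3^{-u}\eta_u+\Delta_u/2$, so $\sum_u3^um_u\leq8\eta$.

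Let $D'$ be the union of the blocks assigned to $D$. Then $|D'|=|D|$, and $D\times D$ and $D'\times D'$ differ in at most $4|D|\,|D'\setminus D|$ pairs. If $D'$ contains an object of type $u$, then $|D|\leq3^{u+L}/2$. The total is therefore at most $2\cdot3^L\sum_u3^um_u\leq16\cdot3^L\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Part b) follows from a). Use the first list of sizes $R$ times. Replacing those $R$ clusterings by copies of the one that agrees best with the other three does not decrease $T$. So the two large-sample maxima differ by a known constant.

For a), take $W$ and $P$ from Lemma \ref{lem:perm}, writing an empty word as $\pi_1\pi_1^{-1}$. For each box $K=\prod_{\omega\in W}[l_\omega,h_\omega]\subseteq[0,1]^W$ with rational endpoints, we shall compute four lists of sizes and a rational $\tau_0\geq\tau$ such that:
\begin{itemize}
\item[(i)] if $K$ contains the vector of a triple $\pi$ for which all $\omega(\pi)^2$ are the identity, then $\tau=\tau_0$;
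\item[(ii)] if $\tau=\tau_0$, then $K$ meets $X_W$.
\end{itemize}
This suffices. Divide $[0,1]^W$ into closed boxes of side $1/k$. If the machine halts, then by (i), for every $k$, some box meeting $P$ has $\tau=\tau_0$. If it does not halt, the compact sets $X_W$ and $P$ are disjoint. By (ii), for large $k$ all the boxes meeting $P$ then have $\tau<\tau_0$. An algorithm for approximating $\tau$, run for all $k$ and all accuracies in turn, would eventually certify this. It would thus recognize exactly the machines that do not halt, which is impossible.

\emph{Step 1: a graph that evaluates the words.} Consider two vertices $1,2$ joined by four edges $e_0,\dots,e_3$. Reading a word from right to left, translate it into a closed walk from vertex 1. The letter $\pi_i$ leaves by $e_i$ and returns by $e_0$, and $\pi_i^{-1}$ leaves by $e_0$ and returns by $e_i$. List the walk of each $\omega\in W$ twice, once marked $+$ and once marked $-$. Number all the positions of all these walks consecutively, including the initial and final ones, and call the numbers \emph{levels}. Let $v_j\in\{1,2\}$ be the vertex visited at level $j$.

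Build a multigraph with vertices $(j,0),(j,1),(j,2)$ for each level $j$. Each level has copies of $e_0,\dots,e_3$ from $(j,1)$ to $(j,2)$, an edge $e_4$ from $(j,0)$ to $(j,1)$, and an edge $z_j$ from $(j,0)$ to $(j,v_j)$. Vertical edges join $(j,v)$ to $(j+1,v)$. The following simple cycles are called \emph{faces}:
\begin{itemize}
\item for $i=0,\dots,4$ and any two consecutive levels, the square formed by the two copies of $e_i$ and two vertical edges;
\item for consecutive levels $j,j+1$ of one walk, the pentagon formed by $z_j$, the level-$j$ copy of the edge that the walk takes, $z_{j+1}$, and the vertical edges at $v_{j+1}$ and at $0$;
\item at the first and at the last level $j$ of each walk, the cycle of length two formed by $z_j$ and $e_4$.
\end{itemize}
The cycle of length two at the last level $j$ of a walk is its \emph{test}, and $(j,1)$ is the \emph{base} of the test. All other faces are \emph{ordinary}. Every edge lies on an ordinary face, and different tests share no vertex.

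Attach a set of $t$ points to each vertex, and to each edge a bijection between the sets at its ends. Going round a face gives a permutation, its \emph{holonomy}. Identify the sets along the vertical edges, and put $\pi_i=e_0^{-1}e_i$ at the first level. Suppose that the ordinary holonomies are trivial. The squares then say that each $e_i$ is the same at all levels. At the start of a walk $z_j=e_4$, and each pentagon composes $z_j$ with one more step. So the holonomy $z_je_4^{-1}$ of a test for $\omega$ is $\omega(\pi)$. Every triple $\pi$ arises in this way.

Only finitely many equations were used. Hence, if each ordinary holonomy moves $o(t)$ points as $t\to\infty$, the holonomy of each test for $\omega$ agrees with $\omega(\pi)$ outside $o(t)$ points.

\emph{Step 2: the marginals.} Give each face a density $c$. It is 1 for ordinary faces, $l_\omega$ for the $+$ test of $\omega$, and $(1-h_\omega)/2$ for the $-$ test. Let $t$ range over the multiples of a common denominator $t_0$ of the densities.

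A \emph{flag} is a mutually incident vertex, edge and face. Number the flags in order of the level of their vertex, and use these numbers as types. Each level has at most $40+10+4=54$ flags, from squares, pentagons and cycles of length two. So the flags of any vertex, edge or face lie among $L=108$ consecutive types. The sizes of four clusterings $\mathscr B,\mathscr V,\mathscr E,\mathscr F$ are prescribed as follows.
\begin{itemize}
\item For each flag, $\mathscr B$ has $ct$ blocks of its type, where $c$ is the density of its face.
\item For each face of density $c$, $\mathscr F$ has $ct$ clusters whose pattern consists of all the flags of that face.
\item For each vertex, $\mathscr V$ has $t$ clusters, and for each edge, $\mathscr E$ has $t$ clusters. Their patterns consist of the flags of that vertex or edge on ordinary faces, with the following additions.
\item A vertex or edge on a test of density $c$ has two flags on that test, and both are added to $ct$ of its $t$ patterns. The exception is the base of a $-$ test. There one flag is added to $ct$ patterns, and the other flag to $ct$ different ones. This is possible since $c\leq1/2$.
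\end{itemize}
The lists for $t$ are those for $t_0$ repeated $t/t_0$ times, and $\mathscr V,\mathscr E,\mathscr F$ all fit $\mathscr B$. The pairs that include $\mathscr B$ have weight $R$.

Apply Lemma \ref{lem:blocks} to $\mathscr V$, $\mathscr E$ and $\mathscr F$, and let $\eta$ now be the sum of its three values. The terms of $T$ that include $\mathscr B$ gain $R\eta$, and the others lose at most $32\cdot3^{108}\eta\leq R\eta$. So the maximum of $T$ is attained with $\mathscr V,\mathscr E,\mathscr F$ regular, and we consider only this case from now on.

Call two distinct flags \emph{linked} if they share two of their three components, unless they are the two flags of a $-$ test at its base. Two distinct blocks can be together in two of $\mathscr V,\mathscr E,\mathscr F$ only if their types are linked. Let $u,v$ be linked, with densities $c_u,c_v$. Each of the two clusterings that correspond to the shared components joins exactly $t\min\{c_u,c_v\}$ pairs of blocks of these types, and the third joins none. Call such a pair a \emph{defect} if only one of the two clusterings joins it, and let $d_{uv}$ be the number of defects. Then
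$$T=(3R+3)\,Q(\mathscr B,\mathscr B)+\sum_{\text{linked }u<v}3^{u+v}\big(2t\min\{c_u,c_v\}-d_{uv}\big).$$
Let $\tau_0$ be the value of the right-hand side for $t=t_0$ and all $d_{uv}=0$. Then $\tau\leq\tau_0$. Equality holds if there are no defects for some $t$, and equality implies that there are configurations with $o(t)$ defects as $t\to\infty$.

\emph{Step 3: proof of (i).} By taking disjoint copies, assume that $\pi$ acts on $t$ points with $t$ a multiple of $t_0$. Extend $\pi$ to bijections with trivial ordinary holonomies. They define a covering graph, with $t$ vertices over each vertex and $t$ edges over each edge.

For each ordinary face, select its $t$ lifts, which are closed. For the $+$ test of $\omega$, select $l_\omega t$ closed lifts, which exist since $\fix\omega(\pi)\geq l_\omega$. The permutation $\omega(\pi)$ has at least $(1-h_\omega)t/2$ cycles of length two. Choose that many, take one point in each, and select the lifts of the $-$ test that start from these points over its base. Their starting points and their endpoints are all distinct.

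Take one block for each flag of each selected lift. Group the blocks by their vertex in the covering graph to form $\mathscr V$, by their edge to form $\mathscr E$, and by their lift to form $\mathscr F$. These clusterings are regular and have the prescribed sizes. Distinct lifts of an edge have no end in common. Distinct lifts of a face have no vertex or edge in common, except possibly over the base of a $-$ test. So there are no defects, and $\tau=\tau_0$.

\emph{Step 4: proof of (ii).} Take configurations with $o(t)$ defects. Attach to each vertex its $t$ clusters of $\mathscr V$. For each edge $e$ and each end $x$ of $e$, choose a reference flag that contains $x$, $e$ and an ordinary face. Its $t$ blocks define a bijection between the clusters of $e$ and those of $x$. Composing the bijections at the two ends gives a bijection for the edge, and hence a triple $\pi$ as in Step 1.

Any other flag that contains $x$ and $e$ is linked to the reference flag. So, for all but $o(t)$ of its blocks, the clusters of $\mathscr E$ and $\mathscr V$ containing the block correspond under the bijection. Consecutive flags of a face are also linked, except at the base of a $-$ test. It follows that all but $o(t)$ of the $ct$ clusters of a face trace a lift of that face. The lift is closed unless the face is a $-$ test. Distinct clusters give distinct starting points, since a cluster of $\mathscr V$ contains at most one block of each type.

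Thus the ordinary holonomies move $o(t)$ points, and the $+$ test of $\omega$ has a holonomy that fixes at least $l_\omega t-o(t)$ points. For the $-$ test, the starting points and the endpoints of these lifts are clusters with different patterns. They form disjoint sets, so its holonomy moves at least $(1-h_\omega)t-o(t)$ points. By Step 1,
$$l_\omega-o(1)\leq\fix\omega(\pi)\leq h_\omega+o(1)\qquad\text{for all }\omega\in W.$$
Any limit point of these vectors lies in $K\cap X_W$.
\end{proof}

\section{Examples}\label{sec:5}

Formula (\ref{eq:U}) contains the $2\times2$ solution. Let the marginals be $(x,n-x)$ and $(y,n-y)$, with $n/2\leq x\leq y<n$. Let $g(z)$ be the largest sum of squares of a splitting of $z$ into parts not exceeding $x$, which is superadditive. The function $f(z)=z^2-g(z)$ vanishes up to $x$ and has slope $2kx$ between $kx$ and $(k+1)x$. It is convex, and hence also superadditive. This gives $U\leq x^2+(y-x)^2+(n-y)^2$, which is the value of the table
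$$\begin{pmatrix}x&0\\y-x&n-y\end{pmatrix}$$
found by \cite{C20}. So $Q^*=U$ in this case.

A pair $f,g$ can also certify the exact maximum for arbitrarily large tables. Let $\mathscr C$ have $7t$ clusters of size 5, and let $\mathscr D$ have $5t$ clusters of size 3 and $5t$ of size 4. The functions with values
$$f=(1,4,9,12,13),\qquad g=(0,0,0,4,12)$$
are feasible and give $U\leq111t$. This is attained by splitting $5t$ rows as $4+1$ and $2t$ rows as $3+2$, and gathering the parts of sizes 1 and 2 into $3t$ columns of size 3. The usual bound is $150t$. As $t$ grows, the largest possible adjusted Rand index tends to $(111-35)/(150-35)\approx0.66$.

More generally, put $k=r+s$ and suppose that $n\geq2k$ and $M\leq Cn/k$ for a constant $C$. Some table has fewer than $k$ nonzero cells, so $Q^*\geq n^2/k$. Under random labelling,
$$E[Q]=n+\frac{(\sum_ia_i^2-n)(\sum_jb_j^2-n)}{n(n-1)}\leq n+M^2.$$
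Hence $Q^*-E[Q]\geq(n/k)^2(k/2-C^2)$. By Theorem \ref{thm:two}, using $U$ instead of $Q^*$ in the index (\ref{eq:index}) causes a relative error $O(\sqrt{\log k}/k)$.

Finally, three clusterings cannot be handled one pair at a time. Repeat $t$ times the lists $(8,4,2,1)$, $(9,6)$ and $(10,5)$. The first clustering has maximum agreement with each of the others only if it refines both. Their clusters are then of the forms $8+1$, $4+2$ and $8+2$, $4+1$, so their mutual agreement is $85t$. On their own they can reach $(9^2+1^2+5^2)t=107t$.

\section{Conclusions}\label{sec:6}

For two clusterings with any numbers of clusters, the maximum sought by \cite{HA85} is given by (\ref{eq:U}), up to an error bounded in terms of the largest cluster size alone. The exponent 2 in that error is optimal among polynomial-time methods unless $\mathrm P=\mathrm{NP}$. The large-sample maximum of a weighted average of Rand indices is the value of a linear program for two or three clusterings, and is not computable for four.

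Three questions remain. We do not know whether the logarithmic factor in Theorem \ref{thm:two} can be removed. The program in Theorem \ref{thm:three} has more than polynomially many variables in $M$, and a smaller one would be useful. Theorem \ref{thm:four} needs either unequal weights or a very large, though fixed, number of clusterings, so the case of four clusterings with equal weights is open.

\begin{thebibliography}{99}

\bibitem[Bowen et al.(2024)]{BCLV24} Bowen, L., Chapman, M., Lubotzky, A. and Vidick, T. (2024). The Aldous--Lyons conjecture I: subgroup tests. arXiv:2408.00110.

\bibitem[Bowen et al.(2025)]{BCV25} Bowen, L., Chapman, M. and Vidick, T. (2025). The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.

\bibitem[Brusco and Steinley(2008)]{BS08} Brusco, M. J. and Steinley, D. (2008). A binary integer program to maximize the agreement between partitions. \emph{Journal of Classification}, 25, 185--193.

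\bibitem[Chac\'on(2020)]{C20} Chac\'on, J. E. (2020). Explicit agreement extremes for a $2\times2$ table with given marginals. arXiv:2001.07415.

\bibitem[Compton(2025)]{Co25} Compton, S. (2025). Efficient $\varepsilon$-approximate minimum-entropy couplings. arXiv:2509.19598.

\bibitem[Elek(2010)]{E10} Elek, G. (2010). On the limit of large girth graph sequences. \emph{Combinatorica}, 30, 553--563.

\bibitem[Garey and Johnson(1979)]{GJ79} Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

\bibitem[Gilmore and Gomory(1961)]{GG61} Gilmore, P. C. and Gomory, R. E. (1961). A linear programming approach to the cutting-stock problem. \emph{Operations Research}, 9, 849--859.

\bibitem[Glebsky and Rivera(2009)]{GR09} Glebsky, L. and Rivera, L. M. (2009). Almost solutions of equations in permutations. \emph{Taiwanese Journal of Mathematics}, 13, 493--500.

\bibitem[Hoberg and Rothvoss(2017)]{HR17} Hoberg, R. and Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. In \emph{Proceedings of SODA 2017}.

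\bibitem[Hubert and Arabie(1985)]{HA85} Hubert, L. and Arabie, P. (1985). Comparing partitions. \emph{Journal of Classification}, 2, 193--218.

\bibitem[Karmarkar and Karp(1982)]{KK82} Karmarkar, N. and Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proceedings of FOCS 1982}.

\bibitem[Kova\v{c}evi\'c et al.(2015)]{KSS15} Kova\v{c}evi\'c, M., Stanojevi\'c, I. and \v{S}enk, V. (2015). On the entropy of couplings. \emph{Information and Computation}, 242, 369--382.

\bibitem[Larsen(2019)]{L19} Larsen, K. G. (2019). Constructive discrepancy minimization with hereditary L2 guarantees. In \emph{Proceedings of STACS 2019}.

\bibitem[Leighton(1982)]{Le82} Leighton, F. T. (1982). Finite common coverings of graphs. \emph{Journal of Combinatorial Theory, Series B}, 33, 231--238.

\bibitem[Lerman and Peter(1988)]{LP88} Lerman, I. C. and Peter, P. (1988). Structure maximale pour la somme des carr\'es d'une contingence aux marges fix\'ees; une solution algorithmique programm\'ee. \emph{RAIRO Recherche Op\'erationnelle}, 22, 83--136.

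\bibitem[Liu et al.(2026)]{LWTW26} Liu, J., Wang, W., Tian, Q. and Wang, W. (2026). An EPTAS for comparing clusterings with prescribed cluster sizes. arXiv:2612.17939.

\bibitem[Messatfa(1992)]{M92} Messatfa, H. (1992). An algorithm to maximize the agreement between partitions. \emph{Journal of Classification}, 9, 5--15.

\bibitem[Neumann and Neumann(1959)]{NN59} Neumann, B. H. and Neumann, H. (1959). Embedding theorems for groups. \emph{Journal of the London Mathematical Society}, 34, 465--479.

\bibitem[Steinley et al.(2015)]{SHB15} Steinley, D., Hendrickson, G. and Brusco, M. J. (2015). A note on maximizing the agreement between partitions: a stepwise optimal algorithm and some properties. \emph{Journal of Classification}, 32, 114--126.

\bibitem[Wang(2026)]{W26} Wang, H. (2026). The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535.

\end{thebibliography}

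\end{document}
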